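# Completeness without Independence in Nonparametric Instrumental Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $X=\nu(Z)+\varepsilon$, where $\nu(Z)$ has full support. If $\varepsilon$ is independent of $Z$, bounded completeness of $X$ for $Z$ is governed by the zeros of a characteristic function. This paper asks which scale-invariant restrictions on the conditional density of $\varepsilon$ can replace independence. In any dimension, it is necessary that all permitted densities be subharmonic away from the origin for one and the same strictly stable process. A strict and uniform version of this property is sufficient, under an equicontinuity condition. For univariate densities that are analytic away from the origin, we obtain an exact criterion. For instance, bounded completeness survives every measurable heteroskedasticity bounded away from zero and infinity when the error is Laplace, exponential or half-normal, but not when it is normal, Student or logistic. Related shape conditions give completeness with bounded supports and in measurement error models.

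**Keywords:** completeness, instrumental variables, heteroskedasticity, shape restrictions, stable processes.

## 1 Introduction

A random vector $X$ is complete for a random vector $Z$ when

$$\mathbb E[h(X)|Z]=0\ \text{ a.s.}\quad\Longrightarrow\quad h(X)=0\ \text{ a.s.}\tag{1.1}$$

for every $h$ such that $h(X)$ is integrable. It is bounded complete when (1.1) holds for bounded $h$. These are the rank conditions of nonparametric instrumental regression (Newey and Powell, 2003), and they are also assumed in measurement error models (Hu and Schennach, 2008). They cannot be tested without further restrictions (Canay et al., 2013), so one would like to derive them from interpretable assumptions.

D'Haultfoeuille (2006, 2011) does so in the model $X=\nu(Z)+\varepsilon$, building on Ghosh and Singh (1966) and Mattner (1992, 1993). He obtains bounded completeness when $\nu(Z)$ has large support and $\varepsilon$ is independent of $Z$, with a nowhere vanishing characteristic function. Independence makes the conditional expectation a convolution, to which Wiener's tauberian theorem applies. But it also excludes heteroskedasticity.

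Other known conditions involve finite supports or exponential families (Newey and Powell, 2003), compactly supported kernels (Hu et al., 2017), or closeness to a family already known to be complete (Hu and Shiu, 2018). Andrews (2017) and Chen et al. (2014) show that completeness is generic in suitable senses, which does not settle it in any given model.

The present paper drops independence. We suppose instead that the conditional densities of $\varepsilon$ lie in a class that does not depend on the unit of measurement. Examples are the log-concave densities, the symmetric unimodal ones, and the rescalings of one given density. Which classes guarantee bounded completeness?

The answer involves stable processes, although none appears in the question. A class can guarantee bounded completeness only if all its members are subharmonic, away from the origin, for a common strictly stable process (Theorem 2.3). Conversely, a strict and uniform version of this property is sufficient under an equicontinuity condition (Theorem 2.2). On the line, Brownian motion gives the densities that are convex on each side of the origin, and uniform motion gives the monotone densities on a half-line. For univariate densities analytic away from the origin, strictness is automatic and the criterion is exact (Theorem 2.4). No class containing a normal density can work, and neither can a multivariate class that lets the coordinates be rescaled separately.

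Similar conditions give full completeness in two other settings. One has a bounded regressor and a continuous conditional density. The other is a measurement error model in which the law of the error depends on the true value. For the instrumental regression, we deduce identification results and a stability bound.

The sufficiency proofs use a maximum principle, as in work on converses to the mean value property (Baxter, 1972; Veech, 1973). The necessity proof extracts a Markov process from a positivity property, an idea that goes back to Hunt (1957). Here the positivity must itself be derived from completeness. To our knowledge, neither direction of this link with completeness was known.

Section 2 states the main results, section 3 applies them to the instrumental regression, and section 4 contains the proofs.

## 2 Main results

Throughout, $X\in\mathbb R^d$, $Z$ is a random vector and all functions are Borel. We omit covariates common to $X$ and $Z$. Completeness is unaffected by one-to-one transformations of $X$, so the assumptions below need only hold after such a transformation.

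### 2.1 Bounded support case

The mechanism is easiest to see on an interval.

**Proposition 2.1** *Let $X\in[0,1]$ and let $\mathcal Z$ be the support of $Z$. Suppose that $X$ has a conditional density $f(x|z)$ that is continuous on $[0,1]\times\mathcal Z$. Suppose also that for every $a\in[0,1]$ there is $z\in\mathcal Z$ such that $f(\cdot|z)$ is increasing and strictly convex on $[0,a]$, and decreasing and strictly convex on $[a,1]$. Then $X$ is complete for $Z$.*

In words, it is enough that the conditional density have a sharp peak which the instrument can move to any point. No functional form or independent error is involved.

### 2.2 Large support case

Consider now

$$X=\nu(Z)+\varepsilon,\qquad \varepsilon\text{ has density }k_z\text{ given }Z=z.\tag{2.1}$$

For a probability density $k$, write $\hat k(t)=\int e^{it'y}k(y)dy$ and $k^\sigma(y)=\sigma^{-d}k(y/\sigma)$.

The exponent $m$ of a Lévy process $(S_u)_{u\ge0}$ in $\mathbb R^d$ is defined by $\mathbb E e^{it'S_u}=e^{-um(t)}$. Its generator is

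$$L\phi(x)=b'\nabla\phi(x)+\tfrac12\mathrm{tr}(\Sigma\nabla^2\phi(x))+\int\big[\phi(x+y)-\phi(x)-y'\nabla\phi(x)1_{|y|\le1}\big]J(dy),\tag{2.2}$$

where $J$ is the Lévy measure, and $Le^{it'x}=-m(t)e^{it'x}$. We call $L$ a *stable generator* if $m\not\equiv0$ and, for some $\alpha\in(0,2]$, $m(ct)=c^\alpha m(t)$ for all $c>0$. Thus $S$ is strictly stable, and the uniform motion $S_u=ub$ is allowed.

**Definition.** $\mathcal H_L$ is the set of probability densities $k$ such that $\int k\,L\phi\ge0$ for all nonnegative $\phi\in C_c^\infty(\mathbb R^d\setminus\{0\})$.

Such a density is subharmonic away from the origin for the adjoint of $L$. A positive distribution is a measure, so $\int k\,L\phi=\int\phi\,d\Pi_k$ for a positive measure $\Pi_k$ on $\mathbb R^d\setminus\{0\}$. Let $\pi_k$ be the density of its absolutely continuous part. We write $k\in\mathcal H_L^+$ if moreover $\pi_k>0$ almost everywhere on $\{k>0\}$. Three examples are useful.

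- If $L=d^2/dx^2$, then $\mathcal H_L$ consists of the densities that are convex on each side of the origin, and $\pi_k=k''$. Symmetric and asymmetric Laplace densities are in $\mathcal H_L^+$.
- If $L=d/dx$, then $\mathcal H_L$ consists of the nonincreasing densities on $(0,\infty)$, and $\pi_k=-k'$. Exponential and half-normal densities are in $\mathcal H_L^+$.
- If $L$ is the Laplacian on $\mathbb R^d$, then $\mathcal H_L^+$ contains the multivariate Laplace density, for which $\hat k(t)=1/(1+|t|^2)$ and $\pi_k=k$.

We measure strictness by $\theta_\lambda(k)=\int(k-\pi_k/\lambda)_+$, which tends to zero as $\lambda\downarrow0$ exactly when $k\in\mathcal H_L^+$. Our assumptions are the following.

**A1.** The support of $\nu(Z)$ is $\mathbb R^d$.

**A2.** $\sup_z\int|k_z(y+v)-k_z(y)|dy\to0$ as $v\to0$.

**A3.** There are a stable generator $L$, $\lambda>0$ and $\theta<1/2$ such that $k_z\in\mathcal H_L$ and $\theta_\lambda(k_z)\le\theta$ for all $z$.

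**A4.** For a given $p>0$, the process generated by $L$ satisfies $\mathbb E|S_1|^p<\infty$, and $\sup_z\int_{|y|>r}|y|^pk_z(y)dy\to0$ as $r\to\infty$.

None of these assumptions requires continuity in $z$. For $d=1$, A2 and A3 hold if the $k_z$ are uniformly bounded, are convex on each side of the origin, and satisfy $k_z''\ge\lambda k_z$ on a set of conditional probability at least $0.51$. Within these limits, the scale, skewness and tails may vary freely with $z$. The first part of A4 holds for $p<\alpha$, and for every $p$ in the three examples above.

Let $Rh(x)=\mathbb Eh(x+S_\tau)$, where $\tau$ is exponential with rate $\lambda$ and independent of $S$. We write $\|\cdot\|_\infty$ for essential suprema.

**Theorem 2.2** *Assume (2.1) and A1–A3.*

*1) For every bounded $h$,*

$$\|Rh\|_\infty\le\frac{1}{1-2\theta}\,\big\|\mathbb E[h(X)|Z]\big\|_\infty,\tag{2.3}$$

*and $\mathbb E[h(X)|Z]=0$ implies $h=0$ almost everywhere. Thus $X$ is bounded complete for $Z$.*

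*2) Under A4, this implication holds for every $h$ bounded by a multiple of $(1+|x|)^p$.*

Assumption A3 may look like one device among many. Our main result is that subharmonicity cannot be avoided.

A *shape restriction* is a nonempty set $\mathcal F$ of probability densities such that $k\in\mathcal F$ implies $k^\sigma\in\mathcal F$ for all $\sigma>0$. A *simple $\mathcal F$-model* is a model (2.1) that satisfies A1 and in which

$$k_z=f_{j(z)}^{\sigma(z)},$$

where $f_1,\dots,f_n$ are finitely many members of $\mathcal F$ and $\sigma(\cdot)$ is bounded away from zero and infinity. We call $\mathcal F$ *identifying* if $X$ is bounded complete for $Z$ in every simple $\mathcal F$-model. Considering only simple models makes the necessity statements stronger.

When $\mathcal F$ consists of the rescalings of one density $f$, the simple models are the heteroskedastic models

$$X=\nu(Z)+\sigma(Z)e,\qquad e\perp\!\!\!\perp Z,\quad e\sim f,\quad 0<\inf\sigma\le\sup\sigma<\infty.\tag{2.4}$$

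Below, a trigonometric polynomial is a real-valued finite sum $\sum_{t\in\mathbb Z^d}h_te^{it'x}$, and its mean is $h_0$.

**Theorem 2.3** *For every shape restriction $\mathcal F$ on $\mathbb R^d$, exactly one of the following holds.*

*(a) $\mathcal F\subset\mathcal H_L$ for some stable generator $L$.*

*(b) There is a trigonometric polynomial $h$ with nonzero mean such that, for any $Z$ and $\nu$ satisfying A1, $\mathbb E[h(X)|Z]=0$ in some simple $\mathcal F$-model.*

*In case (b), bounded completeness also fails in a model with $k_z=\sum_iq_i(\nu(z))g_i$, where the $g_i$ are finitely many members of $\mathcal F$ and the weights $q_i$ are positive, periodic and real analytic.*

The two theorems lead to the following classification.

**Theorem 2.4** *Let $\mathcal F$ be a shape restriction.*

*1) If $\mathcal F$ is identifying, then $\mathcal F\subset\mathcal H_L$ for some stable generator $L$. If $\mathcal F\subset\mathcal H_L^+$ for some stable generator $L$, then $\mathcal F$ is identifying.*

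*2) Suppose that $d=1$ and that every member of $\mathcal F$ is real analytic on $\mathbb R\setminus\{0\}$. Then $\mathcal F$ is identifying if and only if $\mathcal F\subset\mathcal H_L$ for some stable generator $L$. Equivalently, there is a strictly stable exponent $m\not\equiv0$ such that $m\hat k$ is the exponent of a Lévy process for every $k\in\mathcal F$.*

The last condition takes the place of Wiener's condition $\hat k\ne0$ once heteroskedasticity is allowed. The gap in part 1 cannot be closed simply by deleting strictness. Indeed, the uniform density on $[0,1]$ belongs to $\mathcal H_{d/dx}$, yet bounded completeness fails for it even under independence.

**Corollary 2.5** *A shape restriction $\mathcal F$ falls under case (b), and so is not identifying, in each of the following situations:*

*1) it contains a density with $|t|^2\hat k(t)\to0$ as $|t|\to\infty$;*

*2) $d\ge2$ and $\mathcal F$ is closed under rescaling of the first coordinate alone.*

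Hence log-concavity and symmetric unimodality are not identifying. With normal, Student or logistic errors, some model (2.4) fails to be bounded complete. For $f(y)\propto\exp(-|y|^\beta)$ on the line, all models (2.4) satisfying A1 are bounded complete if and only if $\beta\le1$. Indeed, $f''>0$ away from zero when $\beta\le1$, whereas $f$ has an integrable second derivative on $\mathbb R$ when $\beta>1$.

These negative statements concern what a restriction guarantees. They do not say that a typical model is incomplete. Also, the scale function constructed in case (b) may be discontinuous, and we do not classify the models (2.4) with $\sigma$ required to be continuous. The last part of Theorem 2.3 shows that smoothness in $z$ is no remedy when the class is closed under mixing.

### 2.3 Measurement error case

Suppose now that $Z$ is a measurement of $X$:

$$Z=X+\varepsilon,\qquad\varepsilon\text{ has density }k_x\text{ given }X=x.\tag{2.5}$$

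D'Haultfoeuille (2006, Theorem 2.4) treats independent errors. Without independence the problem is one of identifiability of mixtures, which can fail for familiar families (Le et al., 2026). Nguyen and Nguyen (2026) show that it can fail for normal mixtures in which the variance is a smooth function of the mean. The classes $\mathcal H_L$ behave differently.

**A5.** There is a stable generator $L$, with exponent $m$, such that $k_x\in\mathcal H_L$ for all $x$ and $\sup_{x,t}|m(t)\hat k_x(t)|<\infty$.

**Theorem 2.6** *Under (2.5) and A5, $X$ is complete for $Z$, whatever the distribution of $X$.*

For $d=1$, A5 holds if the $k_x$ are convex on each side of the origin and have a common Lipschitz constant. It also holds if they are uniformly bounded nonincreasing densities on $(0,\infty)$. Neither strictness nor a support condition is needed.

## 3 Implications for the nonparametric instrumental regression

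Consider the system

$$Y=\varphi(X)+\eta,\qquad X=\nu(Z)+\varepsilon+\xi,\qquad\mathbb E(\eta|Z)=0.\tag{3.1}$$

Here $\varepsilon$ has conditional density $k_z$. The term $\xi$, which may be zero, is independent of $(Z,\varepsilon)$ and has a nowhere vanishing characteristic function. It allows the conditional density of $X$ to be smooth. An example is a normal noise added to a heteroskedastic half-normal term.

We say that $\varphi$ is identified in a class containing it if every $\tilde\varphi$ in that class with $\mathbb E[Y-\tilde\varphi(X)|Z]=0$ satisfies $\tilde\varphi(X)=\varphi(X)$ a.s.

**Proposition 3.1** *Assume (3.1) and A1.*

*1) Under A2–A3, a bounded $\varphi$ is identified among bounded functions.*

*2) Under A2–A4 and $\xi=0$, the same holds for functions bounded by a multiple of $(1+|x|)^p$.*

*3) Let $\mathcal F$ be a shape restriction contained in no $\mathcal H_L$, and let $\delta>0$. There is a simple $\mathcal F$-model for $\varepsilon$, with $\mathbb P(|\varepsilon|>\delta)<\delta$, in which no bounded $\varphi$ is identified among bounded functions.*

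By part 3, identification with an independent first-stage error can be destroyed by an arbitrarily small heteroskedastic normal perturbation. By part 1, it withstands a heteroskedastic Laplace perturbation of any size, provided the scale is bounded away from zero and infinity.

Inequality (2.3) also limits the ill-posedness of the problem.

**Proposition 3.2** *Assume (3.1) with $\xi=0$, and A1–A3. Let $\tilde\varphi-\varphi$ be bounded and $\Lambda$-Lipschitz, and put $\Delta=\|\mathbb E[Y-\tilde\varphi(X)|Z]\|_\infty$. Then*

$$\|\tilde\varphi-\varphi\|_\infty\le C\Big(\Delta+\Lambda^{\frac{\alpha}{1+\alpha}}\Delta^{\frac1{1+\alpha}}\Big),$$

*where $C$ depends only on $L$, $\lambda$ and $\theta$.*

Because $\alpha\le2$, the exponent of $\Delta$ is at least $1/3$.

## 4 Proofs

### 4.1 Proposition 2.1

The marginal density $\mathbb Ef(\cdot|Z)$ is lower semicontinuous by Fatou's lemma. It is positive at every $a$, because $f$ is continuous and $f(a|z)\ge1$ for the point $z$ associated with $a$. It is therefore bounded away from zero, and $\mathbb E|h(X)|<\infty$ implies $h\in L^1(0,1)$. If $\mathbb E[h(X)|Z]=0$, continuity gives $\int h(x)f(x|z)dx=0$ for all $z\in\mathcal Z$.

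Changing the sign of $h$ if necessary, assume $c=\int_0^1h\ge0$. Put

$$H(x)=\int_0^x\int_0^u(h(v)-c)\,dv\,du,$$

so that $H'(0)=H'(1)=0$. Let $a$ minimize $H$, let $\Phi=H-H(a)\ge0$, and let $k=f(\cdot|z)$ for the point $z$ associated with $a$.

By monotonicity and convexity, there is a positive measure $\Pi$ on $[0,1]\setminus\{a\}$ such that, almost everywhere, $k'(x)=\Pi([0,x])$ for $x<a$ and $k'(x)=-\Pi((x,1])$ for $x>a$. By strict convexity, $\Pi$ charges every open subinterval of $[0,1]$. Since $k$ is absolutely continuous and $\Phi'$ is bounded, integration by parts and Fubini's theorem give

$$0=\int hk=c+\int\Phi''k=c-\int\Phi'k'=c+\int\Phi\,d\Pi.$$

Both terms on the right are nonnegative. So $c=0$ and $\Phi\equiv0$, whence $h=0$ almost everywhere. ∎

### 4.2 Two lemmas

Write $T_kh(x)=\int h(x+y)k(y)dy$. Fix $\chi\in C_c^\infty(\mathbb R^d)$ with $0\le\chi\le1$ and $\chi=1$ near the origin. Let $\mathcal E_p$ be the space of smooth functions whose derivatives of every order, including order zero, are $O((1+|x|)^p)$.

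Let $L$ be a stable generator and let $p\ge0$ satisfy $\mathbb E|S_1|^p<\infty$. This moment condition is equivalent to $\int_{|y|>1}|y|^pJ(dy)<\infty$ (Sato, 1999, §25). By (2.2), there is then a constant $C$ such that

$$\max_{j\le2}|\nabla^j\phi(x)|\le(1+|x|)^p\ \text{ for all }x\quad\Longrightarrow\quad|L\phi(x)|\le C(1+|x|)^p\ \text{ for all }x.\tag{4.1}$$

Since $S_u$ has the law of $u^{1/\alpha}S_1$, we have $\mathbb E|S_\tau|^p<\infty$, so $R$ maps $\mathcal E_p$ into itself. With $B=I-L/\lambda$,

$$BR\phi=\phi,\qquad L[\phi(c\,\cdot)]=c^\alpha(L\phi)(c\,\cdot)\qquad(\phi\in\mathcal E_p,\ c>0).\tag{4.2}$$

For $\phi\in C_c^\infty$ these identities follow by Fourier transformation. They extend to $\mathcal E_p$ by applying them to $\phi\chi(\cdot/n)$ and using dominated convergence. The second one shows that $\mathcal H_L$ is closed under rescaling, with $\pi_{k^\sigma}(y)=\sigma^{-\alpha-d}\pi_k(y/\sigma)$.

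**Lemma 4.1** *Let $p$ be as above, and let $k\in\mathcal H_L$ satisfy $\int|y|^pk(y)dy<\infty$. If $\Phi\in\mathcal E_p$ is nonnegative and $\Phi(0)=0$, then $\int k\,L\Phi\ge\int\Phi\,\pi_k$.*

*Proof.* Let $\Phi_n(y)=\Phi(y)\chi(y/n)(1-\chi(ny))$. By the definition of $\pi_k$, $\int k\,L\Phi_n\ge\int\Phi_n\pi_k$. Since $\Phi$ and $\nabla\Phi$ vanish at zero, the derivatives of $\Phi_n$ up to order two are $O((1+|y|)^p)$ uniformly in $n$. By (4.1), so is $L\Phi_n$.

Moreover, $\Phi_n\to\Phi$ everywhere, and each $y\ne0$ has a neighbourhood on which $\Phi_n=\Phi$ for all large $n$. Dominated convergence in (2.2) gives $L\Phi_n(y)\to L\Phi(y)$ for $y\ne0$. We conclude by dominated convergence on the left and Fatou's lemma on the right. ∎

A complex function $\psi$ on a subgroup of $\mathbb R^d$ is *negative definite* if all the matrices

$$\big(\psi(t_j)+\overline{\psi(t_l)}-\psi(t_j-t_l)\big)_{j,l}$$

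are positive semidefinite. We use the following standard facts (Berg and Forst, 1975, §§7–8). These functions form a convex cone, closed under conjugation and pointwise limits, which contains the nonnegative constants and the functions $1-e^{it'y}$. They satisfy $\psi(-t)=\overline{\psi(t)}$ and $\mathrm{Re}\,\psi\ge\psi(0)\ge0$. The continuous ones on $\mathbb R^d$ with $\psi(0)=0$ are exactly the exponents of Lévy processes.

Taking a determinant of order two gives

$$|\psi(s)+\psi(t)-\psi(s+t)|\le2\sqrt{\mathrm{Re}\,\psi(s)\,\mathrm{Re}\,\psi(t)},\tag{4.3}$$

and hence

$$|\psi(s+t)|^{1/2}\le|\psi(s)|^{1/2}+|\psi(t)|^{1/2}.\tag{4.4}$$

In particular, a negative definite function on $\mathbb R^d$ that vanishes near the origin vanishes everywhere.

**Lemma 4.2** *Let $L$ be a stable generator with exponent $m$. A density $k$ belongs to $\mathcal H_L$ if and only if $\psi=m\hat k$ is negative definite. In that case the Lévy measure of $\psi$ is $\Pi_k$, and $m(t)\ne0$ for all $t\ne0$.*

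*Proof.* Let $k\in\mathcal H_L$. Lemma 4.1, with $p=0$ and $\Phi(y)=|\sum_jc_j(1-e^{it_j'y})|^2$, gives

$$\sum_{j,l}c_j\bar c_l\big[\psi(t_j)+\overline{\psi(t_l)}-\psi(t_j-t_l)\big]\ge0.$$

Conversely, if $\psi$ is negative definite, it is the exponent of a Lévy process, with generator $L_\psi$ say. Fourier inversion gives $\int k\,L\phi=L_\psi\phi(0)$ for $\phi\in C_c^\infty$. When $\phi$ vanishes near zero, this is the integral of $\phi$ against the Lévy measure of $\psi$.

Finally, suppose $m(t_0)=0$ with $t_0\ne0$. Then $\psi(t_0)=0$ as well, and by (4.4) both $|m|$ and $|\psi|$ have period $t_0$. Thus $|\psi(t)|=|m(t)|\,|\hat k(t+nt_0)|$, which tends to zero as $n\to\infty$. So $\psi\equiv0$ and $m$ vanishes near the origin, a contradiction. ∎

### 4.3 Theorem 2.2

We treat both parts together, taking $p=0$ for part 1. Write $T_z=T_{k_z}$ and $\pi_z=\pi_{k_z}$.

*Step 1: a weight.* For $0<\kappa\le1$, put $w(x)=(1+\kappa^2|x|^2)^{p/2}$ and $\|g\|_w=\|g/w\|_\infty$. Then

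$$(1+\kappa|y|)^{-p}\le\frac{w(x+y)}{w(x)}\le(1+\kappa|y|)^p,$$

and $|Lw|\le C\kappa^\alpha w$ by (4.1) and (4.2). Define

$$\gamma=\inf_{x,z}\frac1{w(x)}\Big[T_zBw(x)-2\int w(x+y)\,(k_z-\pi_z/\lambda)_+(y)\,dy\Big].$$

If $p=0$, then $w=1$ and $\gamma\ge1-2\theta$. If $p>0$, A4 gives $\sup_z\int[(1+\kappa|y|)^p-1]k_z(y)dy\to0$ as $\kappa\to0$, so that $\gamma\ge1-2\theta-o(1)$. Fix $\kappa$ such that $\gamma>0$.

*Step 2: a maximum principle.* Let $D(g)=\sup_x\inf_z|T_zg(x)|/w(x)$. We claim that

$$\gamma\|Rg\|_w\le D(g)\qquad(g\in\mathcal E_p).\tag{4.5}$$

Let $H=Rg$ and $M=\|H\|_w$. Changing the sign of $g$ if necessary, assume $M=\sup H/w$. Given $\delta>0$, choose $x_0$ with $H(x_0)/w(x_0)>M-\delta$, and put $\beta=w\,\chi(\cdot-x_0)$. By (4.1), $|B\beta|$ is bounded by a multiple of $w$, uniformly in $x_0$. Hence $|T_zB\beta|\le C'w$, with $C'$ independent of $x_0$ and $z$.

The function $(H+\delta\beta)/w$ exceeds $M$ at $x_0$ and is at most $M$ outside a compact set. It therefore attains its maximum $M'>M$ at some point $x^*$. The function $\Phi=M'w-H-\delta\beta$ satisfies $0\le\Phi\le2M'w$ and $\Phi(x^*)=0$. Lemma 4.1, applied to $\Phi(x^*+\cdot)$, gives for every $z$

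$$T_zB\Phi(x^*)\le\int\Phi(x^*+y)(k_z-\pi_z/\lambda)(y)\,dy\le2M'\int w(x^*+y)(k_z-\pi_z/\lambda)_+(y)\,dy.$$

By (4.2), $g=BH=M'Bw-B\Phi-\delta B\beta$. Consequently

$$T_zg(x^*)\ge(\gamma M'-C'\delta)\,w(x^*)\quad\text{for every }z.$$

Thus $D(g)\ge\gamma M-C'\delta$, and (4.5) follows as $\delta\to0$.

*Step 3: measurable functions.* Let $|h|$ be bounded by a multiple of $w$, and put $\Delta=\|\mathbb E[h(X)|Z]\|_\infty$. By A2, together with A4 when $p>0$,

$$\omega(r)=\sup_{z,\,|v|\le r}\int|k_z(y-v)-k_z(y)|(1+|y|)^pdy\longrightarrow0\quad\text{as }r\to0.$$

For all $x$, $z$ and $|v|\le r$,

$$|T_zh(x+v)-T_zh(x)|\le\|h\|_w\,\omega(r)\,w(x).\tag{4.6}$$

The set of $z$ such that $|T_zh(\nu(z))|\le\Delta$ has probability one. By A1, its image under $\nu$ is dense. Since $w\ge1$, (4.6) yields $D(h)\le\Delta$.

Let $\rho$ be a smooth density supported in the unit ball, and let $h_r=h*\rho^r\in\mathcal E_p$. By (4.6), $D(h_r)\le\Delta+\|h\|_w\omega(r)$. Also, $Rh_r=(Rh)*\rho^r$ converges to $Rh$ almost everywhere. Applying (4.5) to $h_r$ and letting $r\to0$, we get $\gamma\|Rh\|_w\le\Delta$. For $p=0$, this gives (2.3).

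If $\Delta=0$, then $Rh=0$ almost everywhere. So $h_r=BRh_r=0$ for all $r$, and $h=0$ almost everywhere. As $X$ has a density, $h(X)=0$ a.s. ∎

### 4.4 Theorem 2.3

Consider the following property of $\mathcal F$.

**(P)** There is no trigonometric polynomial $h$ with negative mean for which one can find $f_1,\dots,f_n\in\mathcal F$ with $\max_jT_{f_j}h(x)>0$ for all $x$.

Step 1 shows that (b) and the last assertion of the theorem hold when (P) fails. Steps 2 to 4 show that (P) implies (a). Step 5 shows that (a) excludes (b).

*Step 1: the counterexamples.* Let $h,f_1,\dots,f_n$ violate (P). By the Riemann–Lebesgue lemma, $T_{f_j^\sigma}h$ converges uniformly to the mean of $h$ as $\sigma\to\infty$. Choose $\bar\sigma>1$ such that $T_{f_j^{\bar\sigma}}h<0$ everywhere, for all $j$.

Let $j(x)$ be the first index with $T_{f_j}h(x)>0$. The function $\sigma\mapsto T_{f_{j(x)}^\sigma}h(x)$ is continuous and changes sign on $[1,\bar\sigma]$. Let $\sigma(x)$ be its first zero there. This function of $x$ is Borel: on $\{j(x)=j\}$, the inequality $\sigma(x)\le s$ means that $\min_{1\le\sigma\le s}T_{f_j^\sigma}h(x)\le0$.

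With $k_z=f_{j(\nu(z))}^{\sigma(\nu(z))}$, we obtain $\mathbb E[h(X)|Z]=0$. The zeros of $h$ form a Lebesgue null set, so $h(X)\ne0$ a.s.

For the last assertion, list the densities $f_j$ and $f_j^{\bar\sigma}$ as $g_1,\dots,g_{2n}$, and put $u_i=T_{g_i}h$. At each $x$, some $u_i(x)$ is positive and some is negative. Hence $s\mapsto\sum_iu_i(x)e^{su_i(x)}$ has a positive derivative and a unique zero $s(x)$. This zero is periodic in $x$, and is real analytic by the implicit function theorem. The weights

$$q_i(x)=\frac{e^{s(x)u_i(x)}}{\sum_le^{s(x)u_l(x)}}$$

satisfy $\sum_iq_iu_i\equiv0$, as required.

*Step 2: a common multiplier on $\mathbb Z^d$.* Assume (P). Identify periodic functions with functions on $\mathbb T=\mathbb R^d/2\pi\mathbb Z^d$, endowed with its uniform probability measure. Write $\bar h$ for the mean of $h$, and $c_t(\cdot)$ for Fourier coefficients, so that $c_t(T_kh)=\hat k(t)c_t(h)$. Let $\mathcal K\subset\mathcal F$ be finite and nonempty. For real $h\in C(\mathbb T)$, we have

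$$\max\Big\{h(x),\ \max_{k\in\mathcal K}T_kh(x)\Big\}\ge0\ \text{ for all }x\quad\Longrightarrow\quad\bar h\ge0.\tag{4.7}$$

Indeed, suppose that the left side holds and $\bar h=-4\delta<0$. Choose a trigonometric polynomial $\tilde h$ with $h+2\delta\le\tilde h\le h+3\delta$. By shrinking any member of $\mathcal F$, we find $f\in\mathcal F$ with $\|T_f\tilde h-\tilde h\|_\infty\le\delta$. Then $\tilde h$ and $\mathcal K\cup\{f\}$ contradict (P).

Fix $N\ge1$ and a nonnegative $g\in C(\mathbb T)$ with $\bar g=1$. Consider the map

$$v\longmapsto N\max\Big\{0,\ \max_{k\in\mathcal K}T_k(g-v)\Big\}.$$

It sends the closed convex set $\{v\in C(\mathbb T):0\le v\le N\|g\|_\infty\}$ continuously into itself. Its range is equicontinuous, because translation is continuous in $L^1$. By Schauder's theorem it has a fixed point $v$.

Put $h=g-v$. At each $x$, either $v(x)=0$, so that $h(x)\ge0$, or $\max_kT_kh(x)>0$. By (4.7), $\bar h\ge0$, that is, $\bar v\le1$. For $k\in\mathcal K$, the function $v_k=v-NT_kh$ is nonnegative and has mean $\bar v-N\bar h\le1$. Moreover,

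$$c_t(g)-c_t(v_k)=(1+N\hat k(t))\,(c_t(g)-c_t(v)),\qquad t\in\mathbb Z^d.$$

Now let $g$ run through an approximate identity. Along a subsequence, $v$ and the $v_k$ converge weakly to positive measures $\mu$ and $\mu_k$ of mass at most one. We have $v\le N\sum_{k\in\mathcal K}T_kg$, and the right side converges in $L^1(\mathbb T)$. So $\mu$ is absolutely continuous, which implies $|c_t(\mu)|<1$ for $t\ne0$.

Thus $m(t)=1-c_t(\mu)$ is negative definite on $\mathbb Z^d$ and is nonzero for $t\ne0$. The function $(1+N\hat k)m=1-c_t(\mu_k)$ is also negative definite.

Multiply $m$ by a positive constant so that $\max_j|m(e_j)|=1$, where $(e_j)$ is the canonical basis. By (4.4), $|m(t)|\le(2+\sum_j|t_j|)^2$. Let $N\to\infty$, while $\mathcal K$ increases to a countable $L^1$-dense subset of $\mathcal F$. A subsequence converges pointwise to a negative definite $m_0\not\equiv0$. Passing to the limit in $(N^{-1}+\hat k)m$ shows that $m_0\hat k$ is negative definite on $\mathbb Z^d$ for every $k$ in the dense subset, and hence for every $k\in\mathcal F$.

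*Step 3: from $\mathbb Z^d$ to $\mathbb R^d$.* For $G=\mathbb Z^d$ or $\mathbb R^d$, let $\mathcal C(G)$ be the convex cone of continuous negative definite functions $m$ on $G$ such that $m\hat k$ is negative definite on $G$ for all $k\in\mathcal F$. Put $M_m(r)=\max\{|m(t)|:t\in G,\ |t|\le r\}$.

Fix $f\in\mathcal F$ with $|\hat f|\ge1/2$ on the unit ball, and $K\ge4$ such that $|\hat f(t)|\le1/16$ for $|t|\ge K-3$. We claim that every $m\in\mathcal C(G)$ satisfies

$$M_m(r)\le\tfrac12M_m(Kr),\tag{4.8}$$

for $r\ge1$ if $G=\mathbb Z^d$, and for $r>0$ if $G=\mathbb R^d$.

Indeed, $\psi(t)=m(t)\hat f(t/r)$ is negative definite, since $\mathcal F$ is closed under rescaling. Choose $s\in G$ with $(K-2)r\le|s|\le(K-1)r$. If $t\in G$ and $|t|\le r$, both $|s|$ and $|t-s|$ lie in $[(K-3)r,Kr]$. By (4.4),

$$\tfrac12|m(t)|\le|\psi(t)|\le2|\psi(s)|+2|\psi(t-s)|\le\tfrac14M_m(Kr),$$

which proves (4.8).

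Define $m_n(t)=m_0(2^nt)/M_{m_0}(2^n)$ on $2^{-n}\mathbb Z^d$. On this group, $m_n$ and $m_n\hat k$ are negative definite for all $k\in\mathcal F$, again by rescaling. The maximum of $|m_n|$ on the unit ball is one, so by (4.4) the $m_n$ are uniformly bounded on bounded sets. By (4.8) and (4.3),

$$|m_n(s)|\le2^{-j}\quad\text{if }|s|\le K^{-j}\text{ and }2^n\ge K^j,$$

$$|m_n(t+s)-m_n(t)|\le|m_n(s)|+2\sqrt{|m_n(s)|\,|m_n(t)|}.$$

Take a subsequence that converges at every dyadic point. By these two bounds, its limit extends to a continuous function $m$ on $\mathbb R^d$, and $m_n(t_n)\to m(t)$ whenever $t_n\in2^{-n}\mathbb Z^d$ and $t_n\to t$. Therefore $m\in\mathcal C(\mathbb R^d)$ and $M_m(1)=1$.

So the set $\mathcal C_1=\{m\in\mathcal C(\mathbb R^d):M_m(1)=1\}$ is nonempty. The same bounds show that its members vanish at zero and, by the Arzelà–Ascoli theorem, that it is compact for locally uniform convergence. By (4.4), every nonzero element of $\mathcal C(\mathbb R^d)$ is a positive multiple of an element of $\mathcal C_1$.

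*Step 4: a homogeneous multiplier.* On $\mathcal C(\mathbb R^d)$, define the nonnegative continuous linear functional

$$\ell(m)=\int_{|t|\le1}\mathrm{Re}\big[m(t)+m(t)\hat f(t)\big]dt.$$

Suppose that $\ell(m)=0$. The real parts of $m$ and $m\hat f$ are negative definite and vanish on the unit ball, hence everywhere. By (4.3), $m$ and $m\hat f$ are then additive, and so linear. It follows that $m(t)\hat f(ct)=m(ct)\hat f(ct)/c$ does not depend on $c>0$. Comparing the limits $c\to0$ and $c\to\infty$ gives $m\equiv0$.

Therefore $\mathcal B=\{m\in\mathcal C(\mathbb R^d):\ell(m)=1\}$ is the image of $\mathcal C_1$ under the continuous map $m\mapsto m/\ell(m)$. It is nonempty, compact and convex. Since $\mathcal F$ is closed under rescaling, the maps

$$U_cm=\frac{m(c\,\cdot)}{\ell(m(c\,\cdot))},\qquad c>0,$$

send $\mathcal B$ into itself. They are continuous in $(c,m)$ and satisfy $U_cU_{c'}=U_{cc'}$.

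A continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point (Schauder–Tychonoff; see Rudin, 1991). The fixed point sets of the maps $U_{\exp(2^{-n})}$ thus form a decreasing sequence of nonempty compact sets. Let $m$ lie in their intersection. It is fixed by $U_c$ for a dense set of $c$, and hence for all $c$.

So $m(ct)=a(c)m(t)$, where $a$ is positive, continuous and multiplicative. This means that $a(c)=c^\alpha$. By (4.8), $\alpha>0$, and by (4.4), $\alpha\le2$. Hence $m$ is the exponent of a stable generator $L$, and Lemma 4.2 gives $\mathcal F\subset\mathcal H_L$.

*Step 5: (a) excludes (b).* Assume (a), and let $h=\sum_th_te^{it'x}$ have nonzero mean, say $h_0>0$. By Lemma 4.2 we may define the real function

$$H(x)=\sum_{t\ne0}\frac{h_t}{m(t)}e^{it'x},$$

and then $h=h_0-LH$. Let $x^*$ maximize $H$. Lemma 4.1, applied to $H(x^*)-H(x^*+\cdot)$, gives $T_kh(x^*)\ge h_0$ for every $k\in\mathcal F$. Since $h$ is uniformly continuous, $T_kh>0$ on a neighbourhood of $x^*$ that does not depend on $k$. By A1, $\mathbb E[h(X)|Z]>0$ with positive probability in every simple $\mathcal F$-model. ∎

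### 4.5 Theorem 2.4

*Part 1.* Necessity follows from Theorem 2.3. For sufficiency, consider a simple model built from $f_1,\dots,f_n\in\mathcal H_L^+$. Assumption A2 holds because translation is continuous in $L^1$ and $\inf\sigma>0$. With $\bar\sigma=\sup\sigma$,

$$\theta_\lambda\big(f_j^{\sigma(z)}\big)=\theta_{\lambda\sigma(z)^\alpha}(f_j)\le\theta_{\lambda\bar\sigma^\alpha}(f_j),$$

and the right side tends to zero with $\lambda$. So A3 holds, and Theorem 2.2 applies.

*Part 2.* In view of part 1 and Lemma 4.2, it suffices to show that a density $k\in\mathcal H_L$ which is analytic on $\mathbb R\setminus\{0\}$ belongs to $\mathcal H_L^+$.

On each half-line, $J$ has density $|y|^{-1-\alpha}$ times a nonnegative constant. Since $k$ is integrable, and smooth away from zero, $\Pi_k$ has density $\pi_k=L^*k$, where $L^*$ is the generator of $-S$.

We first check that $L^*k$ is analytic near any $x_0\ne0$. This is clear for its differential terms. Choose $r>0$ such that $k$ extends holomorphically to the disc of radius $2r$ about $x_0$, and put $x_1=x_0+r$. The jump integral over positive $y$ is a constant multiple of

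$$(x_1-x)^{-\alpha}\int_0^1\frac{k(x+s(x_1-x))-k(x)-s(x_1-x)k'(x)}{s^{1+\alpha}}ds+\int_{x_1}^\infty\frac{k(u)}{(u-x)^{1+\alpha}}du,$$

plus terms in $k(x)$ and $k'(x)$ with analytic coefficients. Jumps occur only when $\alpha<2$, so both integrals converge uniformly for complex $x$ near $x_0$, and they are holomorphic there. Negative $y$ are treated in the same way.

Thus, on each half-line, $\pi_k$ is either positive almost everywhere or identically zero. By symmetry, it remains to show that $\pi_k=0$ on $(-\infty,0)$ implies $k=0$ there.

Suppose then that $\pi_k=0$ on $(-\infty,0)$. For $\phi\in C_c^\infty(-\infty,0)$ we have $\int k^\sigma L\phi=0$ for all $\sigma$. Letting $\sigma\to0$ gives $\int\phi\,dJ=L\phi(0)=0$. So the Lévy measures of both $m$ and $\psi=m\hat k$ are carried by $(0,\infty)$.

By the Lévy–Khintchine formula, $m$ and $\psi$ extend continuously to the closed upper half-plane. The extensions are holomorphic inside and are $O(1+|t|^2)$. That of $m$ equals $m(1)t^\alpha$, because the two agree on the positive axis, and $m(1)\ne0$.

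Hence $\psi/m$ is holomorphic in the upper half-plane, has boundary values $\hat k$ on $\mathbb R\setminus\{0\}$, and is bounded by $C(1+|t|^2)|t|^{-\alpha}$. The Phragmén–Lindelöf principle, applied in a strip through $t=e^\zeta$, gives $|\psi/m|\le1$. By the Paley–Wiener theorem, an integrable function whose Fourier transform has a bounded holomorphic extension to the upper half-plane vanishes almost everywhere on $(-\infty,0)$. ∎

### 4.6 Corollary 2.5

Suppose that $\mathcal F\subset\mathcal H_L$. By Theorem 2.3, it suffices to reach a contradiction.

In the first situation, $\psi=m\hat k$ is negative definite and tends to zero at infinity, since $\alpha\le2$. Letting $|s|\to\infty$ in $|\psi(t)|^{1/2}\le|\psi(s)|^{1/2}+|\psi(t-s)|^{1/2}$ gives $\psi\equiv0$. Then $m$ vanishes near the origin, which is impossible.

In the second situation, take $k\in\mathcal F$. The function $m(t)\hat k(ct_1,t_2,\dots,t_d)$ is negative definite for all $c>0$. So is its limit as $c\to\infty$, which is $m(t)\hat k(t)1_{t_1=0}$. Every vector is the sum of two vectors with nonzero first coordinate, so this limit is identically zero by (4.4). Hence $m(t)=0$ for small $t$ with $t_1=0$. As $d\ge2$, this contradicts Lemma 4.2. ∎

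### 4.7 Theorem 2.6

Let $\psi_x=m\hat k_x$, and let $c>0$ bound all the $|\psi_x|$. By Lemma 4.2, $\psi_x$ is a Lévy exponent with Lévy measure $\Pi_{k_x}$. Average the inequality

$$\int(1-\cos t'y)\,\Pi_{k_x}(dy)\le\mathrm{Re}\,\psi_x(t)\le c$$

over $t\sim N(0,s^2I)$ and let $s\to\infty$. This shows that $\Pi_{k_x}$ has mass at most $c$. The difference $\psi_x(t)-\int(1-e^{it'y})\Pi_{k_x}(dy)$ is then a bounded polynomial vanishing at zero, so it is zero.

Therefore $1-\psi_x/c$ is the characteristic function of a probability measure $P_x$, which depends measurably on $x$. Let $Q$ be the Markov kernel that moves $x$ by a step drawn from $P_x$. For any finite signed measure $\mu$, the Fourier transform of $\mu-\mu Q$ is

$$\frac{m(t)}c\int e^{it'x}\hat k_x(t)\,\mu(dx).\tag{4.9}$$

Suppose that $h(X)$ is integrable and $\mathbb E[h(X)|Z]=0$, and let $\mu(dx)=h(x)\mathbb P^X(dx)$. The integral in (4.9) is $\mathbb E[h(X)e^{it'Z}]=0$, so $\mu=\mu Q$. It follows that $|\mu|\le|\mu|Q$. These two measures have the same mass, so they are equal.

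Now apply (4.9) to $|\mu|$. Since $m(t)\ne0$ for $t\ne0$, we get $\mathbb E[|h(X)|e^{it'Z}]=0$ for all $t\ne0$. Letting $t\to0$ gives $\mathbb E|h(X)|=0$. ∎

### 4.8 Proposition 3.1

The difference $h$ between two candidates satisfies $\mathbb E[h(X)|Z]=0$, so part 2 follows from Theorem 2.2.

For part 1, let $\tilde h(x)=\mathbb Eh(x+\xi)$. Then $\mathbb E[\tilde h(\nu(Z)+\varepsilon)|Z]=0$, and Theorem 2.2 gives $\tilde h=0$ almost everywhere. Let $g$ be the density of the sum of $\xi$ and an independent standard normal vector. Then $T_gh\equiv0$ and $\hat g$ has no zero. By Wiener's theorem, the translates of such a function span a dense subspace of $L^1$ (Rudin, 1991, chapter 9). So $h=0$ almost everywhere, and $h(X)=0$ a.s. This last step is the argument of D'Haultfoeuille (2006).

For part 3, take $c>0$ and apply Step 1 of section 4.4 with $\nu/c$ in place of $\nu$. We obtain $h=\sum_th_te^{it'x}$ and an error $\varepsilon_0$ such that $\mathbb E[h(\nu(Z)/c+\varepsilon_0)|Z]=0$. The conditional laws of $\varepsilon_0$ lie in a tight family that does not depend on $c$. Thus $\varepsilon=c\varepsilon_0$ satisfies $\mathbb P(|\varepsilon|>\delta)<\delta$ for small $c$. The bounded real function

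$$g(x)=\sum_t\frac{h_t}{\mathbb Ee^{it'\xi/c}}\,e^{it'x/c}$$

satisfies $\mathbb Eg(x+\xi)=h(x/c)$. Hence $\mathbb E[g(X)|Z]=0$ while $g(X)\ne0$ a.s., and $\varphi+g$ is a second solution. ∎

### 4.9 Proposition 3.2

Let $h=\tilde\varphi-\varphi$ and $h_r=h*\rho^r$, as in section 4.3. Then $\|h-h_r\|_\infty\le\Lambda r$. By (4.2),

$$h_r=BRh_r=(Rh)*B\rho^r,\qquad\|B\rho^r\|_1\le1+r^{-\alpha}\|L\rho\|_1/\lambda,$$

and $\|L\rho\|_1$ is finite by (2.2). Inequality (2.3) now gives, for every $r>0$,

$$\|h\|_\infty\le\Lambda r+\Big(1+\frac{\|L\rho\|_1}{\lambda r^\alpha}\Big)\frac{\Delta}{1-2\theta}.$$

Take $r=(\Delta/\Lambda)^{1/(1+\alpha)}$. If $\Delta=0$, let $r\to0$ instead, and if $\Lambda=0$, let $r\to\infty$. ∎
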